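\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Ranks Suffice for Superlinear Convergence: Optimal Multi-Epoch Sampling in Continuous Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ranks Suffice for Superlinear Convergence}
\institute{}
\maketitle

\begin{abstract}
Evolution strategies and other comparison-based optimizers sample $\lambda$ points per epoch and use only the order of their values. Such methods are commonly said to converge at most linearly. We show that, in every dimension $d\ge2$, the ranks of $n$ evaluations locate the optimum within distance $n^{-(1-o(1))n/d}$. The exponent is optimal, and no superlinear rate exists for $d=1$. The result covers every function with a well-separated optimum and a non-degenerate order 2 Taylor expansion there, with H\"older remainder. We also determine the optimal linear rate when ranks are available only inside an epoch or a bounded archive. In particular, the branching factor bound of Teytaud and Gelly is asymptotically tight in high dimension for every selection rule, and the optimal speed-up in the population size is superlinear.
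\end{abstract}

\section{Introduction}

This paper is about locating the minimizer $x^*$ of a black-box function $f:\R^d\to\R$ in $T$ successive epochs, each made of $\lambda$ parallel evaluations. The case $T=1$ is one-shot optimization. Following Cauwet et al.~\cite{cauwet}, Meunier, Doerr, Rapin and Teytaud~\cite{mdrt} proved that the best of $\lambda$ suitably rescaled Gaussian samples reduces the regret on the sphere function by a factor $1-\Theta(\log(\lambda)/d)$, for sub-exponential $\lambda$, and that no rescaling does better. They named two extensions as future work: the multi-epoch case, and functions with an order 2 Taylor expansion. We treat both, and we optimize over all sampling schemes.

With several epochs, progress depends on what an epoch reveals. Evolutionary algorithms observe only selections or rankings, which makes them invariant under increasing transformations of $f$. Teytaud and Gelly~\cite{tg} showed the price of this invariance. If an epoch has at most $K$ possible outcomes, then the logarithm of the distance to $x^*$ decreases by at most $\log(K)/d$ per epoch in the long run. This is usually summarized by saying that comparison-based algorithms converge at most linearly.

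The bound leaves two gaps. First, for a fully ranked population it allows a rate of about $\lambda\log(\lambda)/d$, whereas evolution strategies with optimal weights reach about $\lambda/(2d)$~\cite{arnold}. Second, if new points are ranked against all earlier ones, then $K$ grows with time and linearity no longer follows. Teytaud and Gelly noticed this and obtained superlinear convergence on a specially built family of objectives. To our knowledge, it has remained unknown whether this can happen on ordinary objectives, even on the sphere function.

\paragraph{Our Result on Superlinear Convergence.}
It happens on all of the usual smooth objectives. For $d\ge2$ and $\lambda\le d$, one deterministic algorithm reaches distance $n^{-(1-o(1))n/d}$ with $n=\lambda T$ evaluations, from ranks alone. Accuracy $\varepsilon$ thus costs
\[
(1+o(1))\,\frac{d\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
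\]
evaluations. The leading constant does not depend on the function or on its conditioning, and it cannot be improved even on the sphere. Convexity is not needed. In dimension one, by contrast, we prove that convergence is at most linear.

\paragraph{Our Results on Linear Rates.}
When $\lambda$ new points are ranked together with at most $A$ archived ones, the optimal rate per epoch is $(1+o(1))\frac kd\log\frac{\lambda(\lambda+A)}{k}$ as $\lambda+A\to\infty$, uniformly in $d\ge2$, where $k=\min\{\lambda,d\}$. When only the best point of each epoch is revealed, it is exactly $\log(\lambda)/d$, which is the multi-epoch form of the law in~\cite{mdrt}. For a fully ranked population it is exactly $\log(\lambda!)/d$ once $d\ge\lambda\log(\lambda!)$. For every selection rule, the bound $\log(K)/d$ is attained asymptotically as $d\to\infty$.

\paragraph{Related Work.}
The converse bounds in Theorems~\ref{thm:super}, \ref{thm:archive} and~\ref{thm:select} are the counting argument of~\cite{tg}, combined with the sign pattern count of Fournier and Teytaud~\cite{ft}. Our contribution there is to attain them. Linear upper and lower bounds for particular comparison-based methods appear, for instance, in~\cite{jag,jnr}. Superlinear convergence with access to function \emph{values} is a different matter, see e.g.~\cite{ast}. One-shot averaging on smooth functions is studied in~\cite{avg}. In a discrete setting, Doerr and Winzen~\cite{dw} showed that ranks save a logarithmic factor on OneMax. Comparisons between nearby points have been used to estimate gradient directions in~\cite{knt,zl}, and Lemma~\ref{lem:affine} below is a form of that idea. The new ingredient is a set of reference points that stays informative while the uncertainty shrinks by many orders of magnitude.

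\section{Problem Statement and Related Work}

We write $\|\cdot\|$ for the Euclidean norm and $\be_1,\dots,\be_d$ for the standard basis. Logarithms are natural. Throughout, $k=\min\{\lambda,d\}$ and $n=\lambda T$.

\paragraph{Objective Functions.}
The class $\F$ consists of all $f=\varphi\circ F$, where $\varphi$ is strictly increasing and $F:\R^d\to[0,\infty)$ satisfies, for some $x^*\in\R^d$ and some positive definite matrix $H$:
\begin{enumerate}
\item[(i)] $F(x^*)=0$, and $\inf_{\|x-x^*\|\ge r}F(x)>0$ for every $r>0$;
\item[(ii)] $F(x)=(1+o(1))\,(x-x^*)^\top H(x-x^*)$ as $x\to x^*$.
\end{enumerate}
The subclass $\F_+$ requires the term $o(1)$ to be $O(\|x-x^*\|^\alpha)$ for some $\alpha>0$. It contains the sphere functions $\|x-x^*\|^2$, all strongly convex $C^3$ functions, and the Rastrigin function. Algorithms know none of $\varphi$, $H$ and $\alpha$, and have no bound on $x^*$.

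\paragraph{Algorithms and Feedback.}
An algorithm is given the budget $T$. In each epoch it chooses $\lambda$ points, based on all earlier feedback and possibly at random. At the end it outputs $\hat x_T$, and its error is $\Delta_T=\|\hat x_T-x^*\|$. On the sphere, $\Delta_T^2$ is the simple regret of $\hat x_T$. Points are ranked by increasing value, with ties broken by order of evaluation. We consider two kinds of feedback.
\begin{itemize}
\item \emph{Ranking with an archive of size $A\in\{0,1,\dots,\infty\}$}, where $\lambda+A\ge2$. The algorithm learns the joint order of the new and the archived points. It then chooses at most $A$ of these points as the next archive.
\item \emph{A selection rule $(\mu_1,\dots,\mu_g)$}, given by $g\ge2$ positive integers with sum $\lambda$. The algorithm learns which new points form the best $\mu_1$, which form the next $\mu_2$, and so on. The \emph{branching factor}~\cite{tg} is $K=\lambda!/(\mu_1!\cdots\mu_g!)$.
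\end{itemize}

\paragraph{Rates.}
For a given kind of feedback, the optimal rate $\rho^*$ is the supremum of the numbers $\rho$ for which some algorithm satisfies
\[
\liminf_{T\to\infty}\frac1T\log\frac1{\Delta_T}\ge\rho\quad\text{almost surely, for every }f\in\F .
\]
An inequality holds \emph{on almost every sphere} if, for Lebesgue-almost every $x^*$ and $f(x)=\|x-x^*\|^2$, it holds almost surely for all large $T$.

\section{Theoretical Results}

Theorems~\ref{thm:super} and~\ref{thm:nec} say when ranks give superlinear convergence, and how fast it is. Theorems~\ref{thm:archive} and~\ref{thm:select} give the optimal linear rates. The proofs are sketched in Sec.~\ref{sec:sketch} and given in full in the appendices.

\begin{theorem}[Optimal superlinear convergence]\label{thm:super}
Fix $d\ge2$ and $\lambda\ge1$, and let $A=\infty$. There is a deterministic algorithm such that, for every $f\in\F_+$, as $T\to\infty$,
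\[
\log\frac1{\Delta_T}\ \ge\ \frac kd\,T\bigl(\log T-O(\log\log T)\bigr).
\]
Conversely, every algorithm satisfies $\log(1/\Delta_T)\le\frac kd\,T(\log T+O(1))$ on almost every sphere.
\end{theorem}

Parallelism therefore comes at no asymptotic cost up to $\lambda=d$, and brings no first-order gain beyond. The next theorem shows that neither the assumption $d\ge2$ nor the Taylor expansion can be dropped.

\begin{theorem}[Necessary conditions]\label{thm:nec}
\begin{enumerate}
\item[(a)] If $d=1$ and $A=\infty$, every algorithm satisfies $\Delta_T\ge10^{-n}$ on almost every sphere.
\item[(b)] There is an absolute constant $C$ with the following property. For every $d$ and every algorithm, even one that observes function values, there is a strongly convex $f$ with Lipschitz gradient on which, almost surely, $\Delta_T\ge e^{-Cn}$ for all large $T$.
\end{enumerate}
\end{theorem}

Part (b) is a randomized version of a classical type of construction~\cite{ny}, included to delimit Theorem~\ref{thm:super}. We now bound the archive.

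\begin{theorem}[Optimal rate with a bounded archive]\label{thm:archive}
There is an absolute constant $C$ such that, for all $d\ge2$, $\lambda\ge1$ and $A<\infty$ with $S=\lambda+A\ge2$,
\[
\frac kd\Bigl(\log\frac{\lambda S}{k}-\log\log S-C\Bigr)\ \le\ \rho^*\ \le\ \frac kd\Bigl(\log\frac{\lambda S}{k}+1\Bigr).
\]
\end{theorem}

Without an archive, and as $\lambda\to\infty$, this gives $\rho^*\sim\lambda\log(\lambda)/d$ for $\lambda\le d$, and $\rho^*\sim\log(\lambda^2/d)$ for $\lambda\ge d$. In the first regime, the progress \emph{per evaluation} grows with the population size. Our last theorem gives the constant for fixed $\lambda$.

\begin{theorem}[Tightness of the branching factor bound]\label{thm:select}
Let $d\ge2$. Every selection rule has $\rho^*\le\log(K)/d$. Moreover:
\begin{enumerate}
\item[(a)] for the rule $(1,\lambda-1)$, $\rho^*=\log(\lambda)/d$;
\item[(b)] for the rule $(1,\dots,1)$, $\rho^*=\log(\lambda!)/d$ whenever $d\ge\lambda\log(\lambda!)$;
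\item[(c)] for every fixed selection rule, $d\rho^*\to\log K$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketches}\label{sec:sketch}

A vanishing fraction of the budget suffices to approach $x^*$ and to learn $H$ up to scale. After a change of coordinates, the objective is then a slightly perturbed sphere with an unknown center $z$.

Next we sample in a tiny cluster placed \emph{far} from the region where $z$ may lie. Displacements along the axis from that region to the cluster change the value by an amount that is almost independent of $z$. Points displaced in this way act as the marks of a ruler. A transverse displacement changes the value by an affine function of one coordinate of $z$. Ranking such a probe among $M$ marks therefore reveals about $\log_2M$ bits of that coordinate.

When the uncertainty has shrunk, we enlarge the transverse displacement, and the \emph{same} marks reveal the next $\log_2M$ bits. The ruler is paid for once and used many times. With $M=T^{1-o(1)}$, almost every evaluation yields $(1-o(1))\log_2T$ bits. In dimension one there is no transverse direction, and a gap between archived points is useful at one scale only. This leads to Theorem~\ref{thm:nec}(a).

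For Theorem~\ref{thm:select}, the same clusters let us cut the set of possible centers into $K$ pieces of equal, or nearly equal, volume. For a full ranking, the pieces form the barycentric subdivision of a simplex. Working always on the longest directions turns the decrease in volume into a decrease in distance.

\section{Performance Comparisons}

We report no experiments. Table~\ref{tab} compares Theorem~\ref{thm:select} with the classical progress rates of Gaussian evolution strategies on the sphere, with optimal step size, as $d\to\infty$~\cite{arnold,beyer}. If $a_1\ge\dots\ge a_\lambda$ are the expected standard normal order statistics, these normalized rates are $(a_1+\dots+a_\mu)^2/(2\mu)$ when the best $\mu$ points are averaged, and $\sum_ia_i^2/2$ with optimal weights.

\begin{table}
\centering
\caption{Rate per epoch, multiplied by $d$, as $d\to\infty$. In the middle row, $\mu=3$ for $\lambda=10$, and $\mu$ is optimized in each column for large $\lambda$.}\label{tab}
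\begin{tabular}{|l||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{$\lambda=10$} & \multicolumn{2}{c|}{large $\lambda$}\\
Feedback & Gaussian & optimal & Gaussian & optimal\\
\hline
best point & $1.18$ & $\mathbf{2.30}$ & $\log\lambda$ & $\log\lambda$\\
set of the best $\mu$ & $1.70$ & $\mathbf{4.79}$ & $0.202\,\lambda$ & $0.693\,\lambda$\\
full ranking & $3.96$ & $\mathbf{15.10}$ & $\lambda/2$ & $\lambda\log\lambda$\\
\hline
\end{tabular}
\end{table}

Rescaled Gaussian sampling is thus asymptotically optimal when only the best point is used. With the full ranking, weighted recombination falls short by an unbounded factor.

On the sphere, the ruler needs no start-up phase and its advantage is visible at moderate sizes. Take $d=100$ and $x^*\in[-1,1]^d$. Lemma~\ref{lem:ruler}, with $M=50$, $J=1$ and $m=8$, finds every coordinate within $25^{-8}<10^{-11}$ using $900$ evaluations. By a volume count, a method that obtains one bit per evaluation needs more than $3700$ evaluations for the same guarantee.

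\section{Conclusions and Future Work}

We have determined the optimal multi-epoch convergence of rank-based sampling near a non-degenerate optimum. To first order, it is the same as on the sphere and is given by the number of possible outcomes. With a growing archive, it is superlinear exactly when $d\ge2$.

These are results on black-box complexity, and they have limits. Comparisons must be noiseless, and the algorithm chooses which points to archive. The budget from which the asymptotic rates apply depends on $f$, and our start-up phase is exponential in $d$ because it includes a global search. We do not know whether the $\log\log$ terms in Theorems~\ref{thm:super} and~\ref{thm:archive} are necessary. It would also be interesting to obtain the rate $\lambda\log(\lambda)/d$ with a simple update rule in the style of an evolution strategy.

\section*{Appendix A: Relevant Tools}

\subsection*{Counting outcomes}

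The first lemma is the argument of~\cite{ft,tg}.

\begin{lemma}\label{lem:count}
Suppose that every deterministic algorithm with budget $T$ has at most $L_T$ different outputs on the spheres whose center lies outside some null set. Then every algorithm satisfies $\Delta_T\ge(T^2L_T)^{-1/d}$ on almost every sphere. One can take $L_T=K^T$ for a selection rule, and $L_T=(e\lambda S/k)^{kT}$ for rankings of at most $S$ points per epoch.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm. Up to a null set, the centers that violate the inequality for a given $T$ lie in $L_T$ balls of total volume $O(T^{-2})$. The first claim follows from the Borel--Cantelli lemma and Fubini's theorem.

The count for a selection rule is clear. For rankings, the order of the archived points is already known, so an epoch has at most $S^\lambda$ outcomes. This settles the case $\lambda\le d$. For $\lambda>d$, note that the outcome is determined by the position of $x^*$ relative to at most $\lambda S$ bisecting hyperplanes. Their complement has at most $\sum_{j\le d}\binom{\lambda S}{j}\le(e\lambda S/d)^d$ components. The finitely many hyperplanes that occur in the decision tree form a null set. \qed
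\end{proof}

\subsection*{Reduction to a perturbed sphere}

A \emph{comparison} of $x$ and $y$ returns a true statement among $f(x)\le f(y)$ and $f(y)\le f(x)$. It takes at most two epochs with each kind of feedback. For rankings this is clear. For a selection rule, submit $\mu_1$ copies of $x$ and $\lambda-\mu_1$ copies of $y$. If the first group consists of the copies of $x$, then $f(x)\le f(y)$. Otherwise $f(y)\le f(x)$.

We rescale $F$ so that $H_{11}=1$, and we put $B=\lceil T/\log^2T\rceil$. In the next two lemmas, constants in error estimates may depend on $f$. The procedures themselves do not.

\begin{lemma}\label{lem:calib}
With $O(T/\log T)$ comparisons one can find a point $c$ and a symmetric matrix $\hat H$ with the following properties. For every $f\in\F$, $\|c-x^*\|\le e^{-2B}$ for all large $T$, and $\hat H\to H$. If $f\in\F_+$, then $\|\hat H-H\|\le e^{-\Omega(B)}$.
\end{lemma}

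\begin{proof}
Let $N=\lceil\log\log T\rceil$. Start with $c=0$ and $r=N$. While $\sqrt d\,r>e^{-2B}$, replace $c$ by a best point of the grid $c+(r/N^2)\{-N^2,\dots,N^2\}^d$, and halve $r$. This takes $O(B(2N^2+1)^d)=O(T/\log T)$ comparisons.

By (i) and (ii), there are $r_0,C_0>0$ such that $\|y-x^*\|_\infty\le r_0$ and $F(x)\le F(y)$ together imply $\|x-x^*\|_\infty\le C_0\|y-x^*\|_\infty$. Suppose that $N\ge\max\{\|x^*\|_\infty,1/r_0,2C_0\}$. Then $\|c-x^*\|_\infty\le r$ holds initially. If it holds before a step, some grid point is within $r/N^2\le r_0$ of $x^*$ in the maximum norm. A best grid point is then within $C_0r/N^2\le r/2$. So the inequality persists, and finally $\|c-x^*\|\le e^{-2B}$.

Write $q(v)=v^\top Hv$, and let $v$ be one of the vectors $\be_i$ or $\be_i+\be_j$. By (ii), uniformly in $\tau\in[1/N,N]$,
\[
e^{2B}F(c+e^{-B}\tau v)=\tau^2q(v)\,(1+O(\omega)),
\]
where $\omega=\omega_T\to0$, and $\omega=e^{-\Omega(B)}$ if $f\in\F_+$. Perform $B$ bisection steps on $\tau\in[1/N,N]$, comparing $c+e^{-B}\tau v$ with $c+e^{-B}\be_1$. Since $q(\be_1)=1$, for large $T$ the current interval $[\tau_-,\tau_+]$ always satisfies
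\[
\tau_-^2q(v)\le1+O(\omega)\qquad\text{and}\qquad\tau_+^2q(v)\ge1-O(\omega).
\]
At the end $\tau_+/\tau_-\le1+N^22^{-B}$, so $\tau_+^{-2}=q(v)(1+O(\omega+N^22^{-B}))$. The identities $H_{ii}=q(\be_i)$ and $2H_{ij}=q(\be_i+\be_j)-q(\be_i)-q(\be_j)$ now give $\hat H$. \qed
\end{proof}

\begin{definition}
Let $0<\theta<1$, $R\ge\sqrt d$ and $0<\delta\le1$. A \emph{$(t,\theta,R,\delta)$-stage} is a deterministic procedure that uses at most $t$ epochs, starts with an empty archive, evaluates only points with $\|u\|\le R$, and has the following guarantee. If $z\in[-1,1]^d$ and the objective $h$ satisfies
\begin{equation}\label{eq:pert}
\bigl|h(u)-\|u-z\|^2\bigr|\le\delta\qquad\text{for all }\|u\|\le R,
\end{equation}
then the procedure returns $\hat z$ with $\|\hat z-z\|_\infty\le\theta$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Given a $(t,\theta,R,\delta)$-stage for each large $T$, there is a deterministic algorithm such that
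\[
\log\frac1{\Delta_T}\ \ge\ \Bigl\lfloor\frac{T-O(T/\log T)}{t}\Bigr\rfloor\log\frac1\theta
\]
for all large $T$, in each of the following cases:
\begin{enumerate}
\item[(a)] the stage does not depend on $T$, and $f\in\F$;
\item[(b)] $\log(R/\delta)=o(B)$, and $f\in\F_+$.
\end{enumerate}
In particular, any stage gives $\rho^*\ge\log(1/\theta)/t$.
\end{lemma}

\begin{proof}
Run the procedure of Lemma~\ref{lem:calib}. If the budget runs out or $\hat H$ is not positive definite, output $0$; this does not happen for large $T$. Put $P=\hat H^{-1/2}$ and $r=e^{-B}$. As long as the budget allows, run the stage on
\[
h(u)=r^{-2}F(c+rPu),
\]
and then replace $(c,r)$ by $(c+rP\hat z,\theta r)$. Evaluating $f$ at $c+rPu$ provides the feedback for $h$.

We claim that $z=P^{-1}(x^*-c)/r$ lies in $[-1,1]^d$ throughout. Initially $\|z\|=O(e^{-B})$. Suppose that $z\in[-1,1]^d$ and $\|u\|\le R$. Then $\|u-z\|\le2R$, and $c+rPu-x^*=rP(u-z)$ has norm $O(Re^{-B})$. By (ii) and Lemma~\ref{lem:calib},
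\[
\bigl|h(u)-\|u-z\|^2\bigr|\le\omega'\|u-z\|^2\le4R^2\omega',
\]
where $\omega'$ is the same for all runs of the stage, $\omega'\to0$ in case (a), and $\omega'=e^{-\Omega(B)}$ in case (b). In both cases \eqref{eq:pert} holds for large $T$. The next value of $z$ is $(z-\hat z)/\theta\in[-1,1]^d$, which proves the claim.

Output the final $c$. After $j$ runs, $\|c-x^*\|\le\sqrt d\,\|P\|e^{-B}\theta^j\le\theta^j$. \qed
\end{proof}

\subsection*{Ranking affine functions of the center}

Let $w$ be a unit vector. Call an affine function $\ell(z)=b+\langle a,z\rangle$ \emph{$w$-admissible} if $a\perp w$, $\|a\|\le1$ and $|b|\le1$.

\begin{lemma}\label{lem:affine}
Let $0<\gamma\le1$, $D=2\sqrt d/\gamma$, $R=D+1$ and $\delta=\gamma^2/8$. To a $w$-admissible $\ell$ associate the point
\[
u_\ell=Dw+\frac\gamma4\Bigl(\frac bD\,w-a\Bigr),
\]
which has norm at most $R$. Suppose that $z\in[-1,1]^d$ and that \eqref{eq:pert} holds. If $\ell$ and $\ell'$ are $w$-admissible and $h(u_\ell)\le h(u_{\ell'})$, then $\ell(z)\le\ell'(z)+2\gamma$.
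\end{lemma}

\begin{proof}
Put $v=(b/D)w-a$, so that $\|v\|^2\le2$. Expanding the square gives
\[
\frac2\gamma\bigl(\|u_\ell-z\|^2-\|Dw-z\|^2\bigr)=\ell(z)-\frac bD\langle w,z\rangle+\frac\gamma8\|v\|^2 .
\]
The last two terms are at most $\gamma/2$ and $\gamma/4$ in absolute value. Replacing $\|u_\ell-z\|^2$ by $h(u_\ell)$ adds an error of at most $2\delta/\gamma=\gamma/4$. Hence $\frac2\gamma(h(u_\ell)-\|Dw-z\|^2)$ is within $\gamma$ of $\ell(z)$, and likewise for $\ell'$. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:super} (Superlinear convergence)}

We state the ruler construction with $J$ probes per measurement. The case $J>1$ is used in Appendix~D.

\begin{lemma}\label{lem:ruler}
Let $d\ge2$, and let $M,J,m$ be positive integers with $Q=JM/2\ge2$. Let $R$ and $\delta$ be as in Lemma~\ref{lem:affine} with $\gamma=Q^{-m-1}/8$. There are $2M$ fixed points, the \emph{marks}, with the following property. Suppose that \eqref{eq:pert} holds with $z\in[-1,1]^d$, and that a coordinate $z_i$ is known to lie in an interval $[y,y+\eta]\subseteq[-1,1]$ with $\eta\ge2Q^{-m}$. Then ranking $J$ further points among the marks yields a subinterval of length $\eta/Q$ that contains $z_i$. All these points have norm at most $R$.
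\end{lemma}

\begin{proof}
Put $s=Q^{-m}/J$, so that $\gamma=s/(4M)$. The marks are the points $u_\ell$ for the constant functions $\ell\equiv sl/M$, $0\le l<M$, taken once with $w=\be_1$ and once with $w=\be_2$. They do not depend on $i$, $y$ or $\eta$.

Choose $w\in\{\be_1,\be_2\}$ different from $\be_i$, and evaluate the points associated with
\[
\ell_j(z)=s\Bigl(\frac{J(z_i-y)}{\eta}-j\Bigr),\qquad0\le j<J .
\]
These functions are $w$-admissible. Indeed, their linear parts have norm $sJ/\eta\le1/2$, and their constant terms are at most $sJ(1/\eta+1)\le1/2+Q^{-m}\le1$ in absolute value.

Let $\xi=JM(z_i-y)/\eta\in[0,JM]$. Then
\[
\ell_j(z)-\frac{sl}M=\frac sM\bigl(\xi-(jM+l)\bigr).
\]
By Lemma~\ref{lem:affine}, for each integer $\nu=jM+l\in\{0,\dots,JM-1\}$, the order of probe $j$ and mark $l$ certifies either $\xi\ge\nu-\frac12$ or $\xi\le\nu+\frac12$. Let $\nu_0$ be the largest $\nu$ with a certificate of the first kind, or $0$ if there is none. Then $\nu_0-\frac12\le\xi\le\nu_0+\frac32$. The upper bound comes from the certificate for $\nu_0+1$, or from $\xi\le JM$ if $\nu_0=JM-1$.

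So $z_i$ lies in a known interval of length $2\eta/(JM)=\eta/Q$. If it protrudes from $[y,y+\eta]$, we shift it inside. \qed
\end{proof}

Call one application of the lemma a \emph{measurement}. Starting from $[-1,1]^d$, measure each coordinate $m$ times, and return the midpoints of the final intervals. The error is at most $Q^{-m}$ in each coordinate.

Suppose that $k'\le d$ measurements fit into one epoch. List the coordinates cyclically $m$ times, and cut the list into batches of at most $k'$ consecutive entries. The coordinates in a batch are distinct, so they can be measured in parallel. Unused evaluations are spent on the origin. Allowing $2M$ epochs to archive the marks, we obtain a stage with
\begin{equation}\label{eq:stage}
t=2M+\lceil md/k'\rceil,\qquad\theta=Q^{-m},\qquad\log(R/\delta)=O(m\log Q+\log d).
\end{equation}

For Theorem~\ref{thm:super}, take $J=1$, $k'=k$, $M=\lceil T/\log^5T\rceil$ and $m=\lceil T/\log^4T\rceil$. Then
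\[
t=\frac{md}{k}\Bigl(1+O\Bigl(\frac1{\log T}\Bigr)\Bigr),\qquad\log\frac1\theta=m\bigl(\log T-O(\log\log T)\bigr),
\]
and $\log(R/\delta)=O(T/\log^3T)=o(B)$. Lemma~\ref{lem:transfer}(b) applies, with $\frac{kT}{md}(1-O(1/\log T))$ runs of the stage. This gives the claimed lower bound on $\log(1/\Delta_T)$.

The converse is Lemma~\ref{lem:count} with $S=\lambda T$. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:nec} (Necessary conditions)}

\paragraph{Part (a).}
Consider a deterministic algorithm on $(x-x^*)^2$, and reveal the ranks of its points $x_1,\dots,x_n$ one at a time. Ignoring finitely many centers, those consistent with the first $i$ answers form an interval $I_i$, of length $r_i\in(0,\infty]$. Here $I_0=\R$.

Call \emph{gap} an interval between two evaluated points that are adjacent at some moment of the run. Each evaluation creates at most two gaps, so a run has at most $2n$ of them.

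If $x_i$ is a new point, the midpoints $(x_i+x_l)/2$, $l<i$, cut $I_{i-1}$ into pieces, and the answer says which piece is $I_i$. If $x_i$ repeats an earlier point, there is a single piece. Each piece, except the leftmost and the rightmost, is the image of a gap under $y\mapsto(x_i+y)/2$, and different pieces come from different gaps.

Sort the pieces by decreasing length, with ties resolved from left to right, and let $j_i$ be the position of $I_i$ in this list. Then at least $j_i-2$ gaps have their half-length in $[r_i,r_{i-1})$. These ranges are disjoint for different $i$. Hence $\sum_i(j_i-2)\le2n$, that is, $\sum_ij_i\le4n$.

The sequence $(j_1,\dots,j_n)$ determines the run. There are $\binom{4n}{n}\le(256/27)^n$ sequences of $n$ positive integers with sum at most $4n$. Since $256/27<10$, Lemma~\ref{lem:count} concludes the proof.

\paragraph{Part (b).}
Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Put $\psi(x)=-2ax\chi(x)$, with $0<a\le1/4$ so small that $|\psi''|\le1$, and put $b=a/2$. For independent uniform signs $\xi_0,\xi_1,\dots$, define $c_0=0$, $c_{j+1}=c_j+\xi_jab^j$, $I_j=[c_j-b^j,c_j+b^j]$, and
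\[
\Phi(x)=x^2+\sum_{j\ge0}\xi_jb^{2j}\psi\Bigl(\frac{x-c_j}{b^j}\Bigr).
\]
Term $j$ vanishes outside $I_j$ and is affine on the middle half of $I_j$, which contains $I_{j+1}$. The second derivatives of the terms thus have disjoint supports, and all difference quotients of $\Phi'$ lie in $[1,3]$. The point $c_\infty=\lim_jc_j$ lies in every $I_j$, and $\Phi'(c_\infty)=2c_\infty-2a\sum_j\xi_jb^j=0$. So $f(x)=\Phi(x_1)+\sum_{i\ge2}x_i^2$ is strongly convex, has a Lipschitz gradient, and is minimized at $c_\infty\be_1$.

The first $j$ signs determine $I_j$, and they determine $\Phi$ outside $I_j$. To answer a query $x$, reveal further signs until $x_1\notin I_j$, where $j$ is the number revealed so far. The two candidates for $I_{j+1}$ are disjoint, so each new sign ends this process with conditional probability at least $1/2$.

Treat the output as one more query, and let $n'=n+1$. More than $4n'$ signs are revealed with probability at most $\mathbb P[\mathrm{Bin}(4n',\frac12)<n']\le e^{-n'/2}$. Otherwise, the first coordinate of the output lies outside $I_{4n'}$, and $\Delta_T\ge b^{4n'}/2$. By the Borel--Cantelli lemma and Fubini's theorem, almost every choice of signs gives a function as required. \qed

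\section*{Appendix D: Proof of Theorem~\ref{thm:archive} (Bounded archive)}

The upper bound is Lemma~\ref{lem:count}. For the lower bound, note that $\rho^*\ge0$ and $\log(\lambda S/k)\le2\log S$. By increasing $C$, we may therefore assume that $S$ exceeds any given absolute constant. Let $M=\lceil S/\log S\rceil$.

If $A\ge2M$, keep the marks in the archive and put $\lambda'=\lambda$. Otherwise $\lambda>S-2M$. In that case, evaluate the marks again in every epoch and put $\lambda'=\lambda-2M$. In both cases, $\lambda'\ge(1-O(1/\log S))\lambda$ evaluations per epoch remain for the measurements.

Put $k'=\min\{\lambda',d\}$ and $J=\lfloor\lambda'/k'\rfloor$. Then $k'\ge(1-O(1/\log S))k$ and $J\ge\lambda/(4k)$. Apply Lemma~\ref{lem:transfer}(a) to the stage \eqref{eq:stage}, and let $m\to\infty$. This gives
\[
\rho^*\ \ge\ \frac{k'}d\log\frac{JM}2\ \ge\ \Bigl(1-O\Bigl(\frac1{\log S}\Bigr)\Bigr)\frac kd\log\frac{\lambda S}{8k\log S},
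\]
with an absolute implied constant. The last logarithm is at most $2\log S$, and the claim follows. \qed

\section*{Appendix E: Proof of Theorem~\ref{thm:select} (Selection rules)}

The upper bound is again Lemma~\ref{lem:count}. For the lower bounds we use an idealized game. An \emph{affine strategy} is a finite decision tree. At each node it submits $\lambda$ affine functions of $z$, and it receives their division into groups by the selection rule. The \emph{cell} of a leaf is the set of $z$ in the initial cube such that $\ell(z)\le\ell'(z)$ whenever, at some node on the path, $\ell$ was placed in an earlier group than $\ell'$.

\begin{lemma}\label{lem:ideal}
Consider an affine strategy of depth $t$ on $[-1,1]^d$ such that, at each node, the linear parts of the submitted functions do not span $\R^d$. If every cell has diameter at most $\theta/2$, with $\theta<1$, then $\rho^*\ge\log(1/\theta)/t$.
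\end{lemma}

\begin{proof}
After multiplication by a common positive constant, the functions at a node are $w$-admissible for a common $w$. Evaluate the associated points of Lemma~\ref{lem:affine}. The true center then satisfies the inequalities of the resulting cell up to $2\gamma$.

As $\gamma$ decreases to $0$, these relaxed cells are nested compact sets whose intersection is the cell. There are finitely many leaves. So, for some $\gamma>0$, each relaxed cell is empty or has diameter at most $\theta$. Returning any point of the relaxed cell defines a stage, and Lemma~\ref{lem:transfer}(a) applies. \qed
\end{proof}

\paragraph{Part (a).}
Cut the current interval for $z_i$ into $\lambda$ equal parts with midpoints $y_1,\dots,y_\lambda$, and submit the functions $y_j^2-2y_jz_i$. The best of them identifies a part that contains $z_i$. After $md$ epochs, the cells have diameter $2\sqrt d\,\lambda^{-m}$. Apply Lemma~\ref{lem:ideal} and let $m\to\infty$.

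\medskip
For the other two parts, we convert a decrease in volume into a decrease in diameter.

\begin{lemma}\label{lem:balance}
Let $1\le p<d$ and $\alpha,\beta,C>0$. Suppose that, for infinitely many $t$, there is an affine strategy of depth $t$ on $[-1,1]^p$, each of whose cells lies in a convex body of diameter at most $Ce^{-\alpha t}$ and volume at most $Ce^{-\beta t}$. Then, in dimension $d$, $\rho^*\ge\min\{\alpha,\beta/d\}$.
\end{lemma}

\begin{proof}
We maintain a rectangular box, not necessarily axis-parallel, that contains all points consistent with the answers. Its edge lengths are $e^{s_1}\ge\dots\ge e^{s_d}$, and initially it is the cube.

In one \emph{round}, we project onto the span of the $p$ longest edges, identify the projected box affinely with $[-1,1]^p$, and run the given strategy. By John's theorem~\cite{john}, a convex body in $\R^p$ contains an ellipsoid whose concentric $p$-fold dilate contains the body. So the resulting cell lies in an ellipsoid of diameter at most $pCe^{-\alpha t}$ and volume at most $p^pCe^{-\beta t}$.

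Map this ellipsoid back, and enclose it in the box given by its principal axes. Let the edge lengths of that box be $e^{s'_1}\ge\dots\ge e^{s'_p}$. The inequality $\sigma_i(XY)\le\sigma_i(X)\|Y\|$ for singular values, together with the volume bound, gives
\[
s_i-s_i'\ge\alpha t-C'\quad(i\le p),\qquad\sum_{i\le p}(s_i-s_i')\ge\beta t-C',
\]
where $C'\ge0$ depends only on $p$ and $C$. The other $d-p$ edges are unchanged.

Let $\kappa=t\min\{\alpha,\beta/d\}-C'$, and take $t$ so large that $\kappa>0$. Each decrement is at least $\kappa$, and their sum is at least $d\kappa$. By enlarging the new box, we can make the sum exactly $d\kappa$ while keeping each decrement at least $\kappa$. The mean $\bar s$ of $s_1,\dots,s_d$ then drops by exactly $\kappa$ per round. We sort the edges again after each round.

The inequality $s_d\ge s_{p+1}-d\kappa$ holds initially. It is preserved, because only entries that are at least $s_{p+1}$ decrease, each by at most $d\kappa$, and $s_{p+1}$ never increases. Hence $s_{p+1}\le\bar s+d\kappa$ at all times.

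After a round, the largest entry is at most $\max\{s_1-\kappa,s_{p+1}\}$. By induction, $s_1-\bar s\le(d+1)\kappa$ at all times. After $j$ rounds, the diameter of the box is therefore at most $2\sqrt d\,e^{(d+1-j)\kappa}$.

Since $p<d$, Lemma~\ref{lem:ideal} applies. Letting $j\to\infty$ gives $\rho^*\ge\kappa/t$. Now let $t\to\infty$. \qed
\end{proof}

\paragraph{Part (b).}
Take $p=\lambda-1$. The hypothesis implies $p<d$. Enclose $[-1,1]^p$ in a simplex. In each epoch, submit the $\lambda$ barycentric coordinates $b_1,\dots,b_\lambda$ of the current simplex. Their order selects one of the $\lambda!$ simplices of the barycentric subdivision, which becomes the current simplex.

These simplices have equal volumes, because every permutation of the vertices induces a volume-preserving affine map. If $b_i$ is the largest coordinate, the selected simplex lies in the part $\{b_i\ge1/\lambda\}$ of the old one. This part is a homothetic copy with ratio $1-1/\lambda\le e^{-1/\lambda}$.

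So Lemma~\ref{lem:balance} applies with $\alpha=1/\lambda$ and $\beta=\log(\lambda!)$. By hypothesis, $\beta/d\le\alpha$.

\medskip
Part (c) needs an approximate equipartition. We use the normalization of Tyler~\cite{tyler} and Forster~\cite{forster}, and a second moment argument in the style of Diaconis and Freedman~\cite{df}.

\begin{lemma}\label{lem:equi}
For every convex body in $\R^p$, there are $\lambda$ distinct linear functions such that each of the $K$ outcomes of the selection rule occupies a fraction of the volume within $p^{-1/4}$ of $1/K$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on the body. Its one-dimensional marginals have uniformly bounded densities, so $\E\log|\langle w,Z\rangle|\ge-C_0$ for some $C_0$ and all unit vectors $w$. Thus $\E\log\|WZ\|\ge\log\|W\|-C_0$, where $\|W\|$ is the operator norm. The continuous function $\E\log\|WZ\|$ therefore attains its minimum over the matrices with $\det W=1$.

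Fix a minimizer $W$, and put $U=WZ/\|WZ\|$. Differentiating along $e^{sX}W$ gives $\E\langle U,XU\rangle=0$ for every $X$ of trace zero. Hence $\E\,UU^\top=I_p/p$.

Let $G_1,\dots,G_\lambda$ be independent standard Gaussian vectors in $\R^p$, and use the functions $z\mapsto\langle G_i,Wz\rangle$. Let $V_o$ be the volume fraction of outcome $o$. For a fixed unit vector $u$, the vector $(\langle G_i,u\rangle)_i$ is standard Gaussian in $\R^\lambda$, so $\E V_o=1/K$.

For unit vectors $u$ and $u'$, the two corresponding Gaussian vectors have cross-covariance $\langle u,u'\rangle I_\lambda$. By expansion in Hermite polynomials, the covariance of their indicators of outcome $o$ is at most $|\langle u,u'\rangle|$ times the variance of one indicator, hence at most $|\langle u,u'\rangle|/K$. With $U'$ an independent copy of $U$, we obtain
\[
\E\sum_o(V_o-1/K)^2\le\E|\langle U,U'\rangle|\le\bigl(\E\langle U,U'\rangle^2\bigr)^{1/2}=p^{-1/2}.
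\]
Some realization with distinct $G_i$ therefore has the required property. \qed
\end{proof}

\paragraph{Part (c).}
Fix $p>K^4$. One epoch can bisect a coordinate at $y$: submit $\mu_1$ copies of $z_i-y$ and $\lambda-\mu_1$ copies of the zero function. Bisect each coordinate of $[-1,1]^p$ a total of $j$ times. Then apply Lemma~\ref{lem:equi} for $p^2j$ epochs, each time to the set of points consistent with the answers so far. This set remains a convex body because $p^{-1/4}<1/K$.

The strategy has depth $t=p(p+1)j$, and it satisfies the hypothesis of Lemma~\ref{lem:balance} with
\[
\alpha=\frac{\log2}{p(p+1)},\qquad\beta=-\frac{p}{p+1}\log\Bigl(\frac1K+p^{-1/4}\Bigr).
\]
Hence $d\rho^*\ge\beta$ for all large $d$. Since $\beta\to\log K$ as $p\to\infty$, the proof is complete. \qed

\end{document}
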